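# A Sharp Lower Bound on the Overfishing Caused by Discounting in Age-Structured Fisheries with Beverton–Holt-Type Recruitment

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** This article asks how close the discounted optimal steady state of an age-structured fishery can be to $F_{msy}$. We study the interior stationary solutions $F_{ss}$ of the first order conditions in the deterministic Baranov model. The number of cohorts, selection pattern, natural mortality, weights and maturity are arbitrary. Fishing mortality is measured at the fully selected age, and $\delta$ is the continuously compounded discount rate. There are three results. First, suppose that the reciprocal of recruitment is concave in the reciprocal of spawning biomass, as it is for constant and Beverton–Holt recruitment. If fishing is costless, then $F_{ss}$ can be lowered by the whole of $\delta$ without any loss of sustainable yield. Hence it exceeds a nondegenerate $F_{msy}$ by at least $\delta/2$, to first order. A corresponding bound holds for profits with linear costs. Second, the constants are the best possible. Third, among smooth compensatory recruitment functions, the concavity condition is also necessary for the bound to hold for every age structure. For Shepherd recruitment it means that the exponent is at most one. For every larger exponent, discounting can take $F_{ss}$ below $F_{msy}$.

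## 1 Introduction

A manager who discounts the future may choose to fish beyond maximum sustainable yield. In biomass models the size of this effect has been understood since Clark (1973) and Clark and Munro (1975). With logistic growth, no costs and a discount rate $\delta$ below the intrinsic growth rate, the optimal steady state satisfies

$$F_{ss}=F_{msy}+\delta/2,\qquad Y(F_{ss}-\delta)=Y(F_{ss}),\tag{1}$$

where $Y$ is the sustainable yield curve.

Stock assessment relies on age-structured models, in which the yield curve no longer determines the discounted steady state. Horwood and Whittle (1986) study optimal harvesting of a multicohort stock. Tahvonen (2009) characterizes steady states and their stability under conditions such as knife-edge selectivity. Da Rocha and Gutiérrez (2009) interpret $F_{msy}$ as a golden rule, and Da Rocha, Gutiérrez and Cerviño (2012) compute discounted reference points for mixed fisheries.

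Our starting point is a study of discounted harvesting in the cohort model of Virtual Population Analysis, cited below as [S]. Its Proposition 4 shows that $F_{ss}=F_{msy}$ when undiscounted yield is maximized. Its Proposition 3 shows, under monotonicity and concavity hypotheses, that $F_{ss}$ rises with the discount rate. The size of the gap is found only numerically, for the Northern Stock of hake. This leaves open whether a favourable age structure or selection pattern could make $F_{ss}$ almost insensitive to discounting. We know of no earlier bound on the gap that is uniform over age structures.

We show that the logistic formulas (1) describe the extreme case. Suppose that $1/\text{recruitment}$ is concave in $1/\text{spawning biomass}$ and that fishing is costless. Then every interior stationary solution satisfies

$$F_{ss}>\delta\qquad\text{and}\qquad Y(F_{ss}-\delta)\ge Y(F_{ss}).$$

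No assumption is made on growth, maturity, selection or the shape of $Y$. With linear costs the same holds for profit, with $\delta$ replaced by $\delta(1-\gamma)/(1+\gamma)$, whenever a cost share $\gamma$ is below one. With constant recruitment, no costs and a single-peaked yield curve, $F_{ss}>F_{max}+\delta/2$ at every discount rate. We also prove that these constants cannot be increased and that the condition on recruitment cannot be weakened.

Like [S], we define stationary solutions through the first order conditions. Such a solution may be inferior to pulse fishing (Hannesson (1975), Da Rocha, Gutiérrez and Antelo (2012), Belyakov and Veliov (2014)). Our bounds apply whether or not it is. Our costless examples with constant or Shepherd recruitment are global optima under logarithmic utility.

Sections 2 and 3 set out the model and its reference points. Section 4 contains the bounds and the examples. Section 5 relates them to the hake figures of [S], and Section 6 concludes. The longer proofs are in the Appendix.

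## 2 An Age-Structured Model

There are $A$ ages. Age $a$ has natural mortality $m_a\ge0$ and selection coefficient $p_a\ge0$. We normalize $\max_a p_a=1$, so that $F$ is the fishing mortality of the fully selected age. A fish of age $a$ contributes $s_a\ge0$ to spawning biomass and is worth $v_a\ge0$ when landed. Taking $v_a$ to be weight gives physical yield. We assume $\sum_a s_a>0$ and $\sum_a v_ap_a>0$.

The dynamics are those of [S] without shocks:

$$N^{a+1}_{t+1}=e^{-m_a-p_aF_t}N^a_t\quad(a<A),\qquad N^1_{t+1}=\Psi(S_t),\qquad S_t=\sum_a s_aN^a_t .$$

Yield is given by the equation of Baranov (1918),

$$Y_t=\sum_a v_ay_a(F_t)N^a_t,\qquad y_a(F)=\frac{p_aF}{m_a+p_aF}\left(1-e^{-m_a-p_aF}\right),$$

with $y_a=0$ if $p_aF=0$.

The stock-recruitment (S-R) relationship $\Psi:(0,\infty)\to(0,\infty)$ is always taken to be $C^2$ and *compensatory*. By this we mean that its elasticity $\eta(S)=S\Psi'(S)/\Psi(S)$ is below one everywhere and that $\Psi(S)/S\to0$ as $S\to\infty$.

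### 2.1 Stationary Population Structure

Define

$$P_a=\sum_{j<a}p_j,\qquad \phi_a(F)=e^{-FP_a-\sum_{j<a}m_j},\qquad \rho(F)=\sum_a s_a\phi_a(F).$$

These are accumulated selection, survival to age $a$ and spawning biomass per recruit.

A rate $F$ is *viable* if $S/\Psi(S)=\rho(F)$ has a positive solution. The left side has positive derivative and tends to infinity. Hence the solution $S(F)$ is unique and $C^2$, and every rate below a viable rate is viable. Stationary recruitment is $R(F)=\Psi(S(F))$.

The following condition on $\Psi$ is central.

**Condition (C).** *The function $\Phi(\xi)=1/\Psi(1/\xi)$ is concave on $(0,\infty)$.*

The function $\Phi$ is affine for constant recruitment and for the relationship of Beverton and Holt (1957). For the relationship of Shepherd (1982), which is the one used in [S],

$$\Psi(S)=\frac{\alpha S}{1+(S/K)^b},\qquad \Phi(\xi)=\frac{\xi+K^{-b}\xi^{1-b}}{\alpha},$$

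with $\alpha,K,b>0$. So (C) holds exactly when $b\le1$.

**Lemma 1** *Under (C), $\eta\ge0$. Moreover, if $F$ is viable, $0\le\tilde F\le F$ and $\eta=\eta(S(F))$, then*

$$\frac{R(\tilde F)}{R(F)}\ge\frac{1-\eta\,\rho(F)/\rho(\tilde F)}{1-\eta}.$$

**Proof.** A positive concave function on $(0,\infty)$ is nondecreasing, and the elasticity of $\Phi$ at $1/S$ is $\eta(S)$. So $\eta\ge0$. Let tildes denote values at $\tilde F$. The tangent inequality for $\Phi$ at $1/S$ gives $R/\tilde R\le1-\eta+\eta S/\tilde S$. Substitute $S/\tilde S=(R/\tilde R)(\rho/\tilde\rho)$ and multiply by $\tilde R/R$. ∎

## 3 Management Reference Points

With a marginal cost $c\ge0$ of fishing mortality, sustainable yield and profit are

$$Y(F)=R(F)\sum_a v_ay_a(F)\phi_a(F),\qquad \Pi(F)=Y(F)-cF.$$

The maximizer of $Y$ is $F_{msy}$. Under constant recruitment it coincides with the yield per recruit target $F_{max}$. We call $Y$ *single-peaked* if it increases strictly up to $F_{msy}$ and decreases strictly over the viable rates beyond it.

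It is convenient to compare each $y_a$ with the harvest fraction $h(F)=1-e^{-F}$. For $F>0$ and $p_a>0$ put

$$n(F)=\frac{h'(F)}{h(F)}=\frac1{e^F-1},\qquad G_a=\frac{h}{y_a},\qquad \omega_a=-\frac{G_a'}{G_a}=\frac{y_a'}{y_a}-n .$$

The next property of the Baranov equation allows us to obtain exact constants in discrete time.

**Lemma 2** *We have $0\le\omega_a\le1/2$, and $G_a$ is a concave nondecreasing function of $e^{-F}$. Consequently, for $0<x<F$ there is $w\in[0,\omega_a(F)]$ such that*

$$\frac{G_a(F-x)}{G_a(F)}=1+w(e^x-1),\qquad \omega_a(F-x)\le\frac{we^x}{1+w(e^x-1)}.\tag{2}$$

**Proof.** See Appendix. ∎

## 4 Optimal Management

The manager maximizes $\sum_{t\ge0}\beta^tU(Y_t-cF_t)$, where $U$ is differentiable with $U'>0$. In [S] the function $U$ is linear. We write

$$\delta=-\log\beta,\qquad r=e^\delta-1,$$

and take $0<\beta<1$ unless stated otherwise.

### 4.1 Optimal Stationary Solution

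A *stationary solution* is a viable $F>0$, with population $N^a=R(F)\phi_a(F)$, for which there are multipliers $\lambda_1,\dots,\lambda_A$ and $\lambda_{A+1}=0$ such that

$$\lambda_a=v_ay_a(F)+\beta e^{-m_a-p_aF}\lambda_{a+1}+\beta\lambda_1\Psi'(S)s_a,\tag{3}$$

$$\sum_a v_ay_a'(F)N^a-c=\beta\sum_{a<A}p_a\lambda_{a+1}N^{a+1}.\tag{4}$$

These are the stationary first order conditions when no precautionary constraint binds. The multipliers have been divided by $U'$, so the solutions do not depend on $U$.

Fix a viable $F>0$. Let $E_Y$ denote the average over ages with weights proportional to $v_ay_aN^a$, and $E_S$ the average with weights proportional to $s_aN^a$. With $\eta=\eta(S(F))$, define

$$Q_a=\sum_{j<a}\beta^{a-j}p_j,\qquad W(F,\beta)=E_Y[Q_a-\omega_a]+\frac{\eta\,E_Y[\beta^a]\,E_S[Q_a]}{1-\eta\,E_S[\beta^a]}.$$

Finally, define the *cost share* and its complement,

$$\gamma=\frac{c\,(e^F-1)}{Y(F)},\qquad \theta=1-\gamma .$$

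Thus $\gamma$ is the ratio of cost to revenue multiplied by $(e^F-1)/F$.

**Lemma 3** *A viable $F>0$ is a stationary solution if and only if*

$$W(F,\beta)=\theta n.\tag{5}$$

*Moreover, $Y'(F)/Y(F)=n-W(F,1)$.*

**Proof.** See Appendix. ∎

At $\beta=1$, equation (5) becomes $\Pi'(F)=0$. For $c=0$ this is Proposition 4 of [S]. For $\beta<1$, the quantity $W$ depends on the timing of catches and spawning, which the yield curve does not record. The main step is that the yield curve nevertheless bounds it.

**Lemma 4** *Let $F>0$ be viable with $\eta\ge0$, and write $W=W(F,\beta)$. Then $rW<1$ and*

$$\frac{Y'(F)}{Y(F)}\le n+\frac{\log(1-rW)}{\delta}.\tag{6}$$

*If (C) holds, then for $0\le x\le\delta$ with $x<F$,*

$$\frac{Y(F-x)}{Y(F)}\ge\bigl(1-n(e^x-1)\bigr)(1-rW)^{-x/\delta}.\tag{7}$$

**Proof.** See Appendix. ∎

The reason is that a fish accumulates at most one unit of selection per year. Discounting at rate $\delta$ therefore reduces the value of a future catch by at least as much as raising $F$ by $\delta$ reduces the survival of the fish concerned. Condition (C) carries this comparison from one generation to the next.

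### 4.2 Lower Bounds

**Proposition 1** *Assume (C). Let $F_{ss}$ be a stationary solution with cost share $\gamma<1$, and put*

$$\ell=\frac{1-\gamma}{1+\gamma}\,\delta .$$

*Then $F_{ss}>\ell$, and*

$$\Pi(F_{ss}-x)\ge\Pi(F_{ss})\qquad\text{for all }0\le x\le\ell .$$

*In particular, if $c=0$, then $F_{ss}>\delta$ and $Y(F_{ss}-\delta)\ge Y(F_{ss})$.*

**Proof.** See Appendix. ∎

The first consequence measures how fast the coincidence in Proposition 4 of [S] breaks down.

**Corollary 1** *Assume (C). Let $F^*>0$ be viable, with $\Pi'(F^*)=0$, $\Pi''(F^*)<0$ and cost share $\gamma^*<1$. For small $\delta$ there is a unique stationary solution $F_{ss}(\delta)$ near $F^*$, and*

$$\frac{dF_{ss}}{d\delta}\Big|_{\delta=0}\ge\frac12\cdot\frac{1-\gamma^*}{1+\gamma^*}.$$

**Proof.** Equation (5) reads $Y(n-W)-c=0$. The left side is $C^1$ in $(F,\delta)$ and equals $\Pi'(F)$ at $\delta=0$. The implicit function theorem gives $F_{ss}=F^*+d\delta+o(\delta)$ for some $d$. Put $k=(1-\gamma^*)/(1+\gamma^*)>0$. By Proposition 1,

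$$0\le\Pi(F_{ss}-\ell)-\Pi(F_{ss})=\tfrac12\Pi''(F^*)\left[(d-k)^2-d^2\right]\delta^2+o(\delta^2).$$

Hence $d\ge k/2$. ∎

The second consequence bounds the discount rates that are compatible with a given limit on fishing mortality.

**Corollary 2** *Assume (C), $c=0$ and that $Y$ is single-peaked. Let $F_1<F_{msy}<F_2$ be viable rates with the same yield. If some stationary solution satisfies $F_{ss}\le F_2$, then $\delta\le F_2-F_1$.*

**Proof.** Proposition 1 forces $F_{ss}>F_{msy}$. So $Y(F_{ss}-\delta)\ge Y(F_{ss})\ge Y(F_2)=Y(F_1)$, and therefore $F_{ss}-\delta\ge F_1$. ∎

For example, $[F_1,F_2]$ may be the range of rates that give at least 95% of maximum yield (Rindorf et al. (2017)). The range contains no stationary solution once $\delta$ exceeds its width. Taking $F_2$ to be the precautionary rate $F_{pa}$ shows that the critical discount factor in Proposition 5 of [S] is at least $e^{-(F_{pa}-F_1)}$.

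With constant recruitment, the gap of $\delta/2$ holds at every discount rate.

**Proposition 2** *Let $\Psi$ be constant and $c=0$. For every stationary solution, $Y'<0$ on $[F_{ss}-\delta/2,\,F_{ss}]$. In particular, if $Y$ is single-peaked, then*

$$F_{ss}>F_{max}+\delta/2 .$$

**Proof.** See Appendix. ∎

Grafton, Kompas and Hilborn (2007) find, in four fisheries, that maximizing discounted profit leaves a larger stock than maximizing sustainable yield. The next result gives a cost share below which the steady state must lie on the falling part of the yield curve. It does not require (C).

**Proposition 3** *Let $F_{ss}$ be a stationary solution with $\Psi'(S(F_{ss}))\ge0$, and put $n=n(F_{ss})$. If*

$$\gamma<1-\frac{1-\beta^{\,n}}{nr},\tag{8}$$

*then $Y'(F_{ss})<0$.*

**Proof.** By (5), inequality (8) says that $1-rW<\beta^n$. Now apply (6). ∎

At $\beta=0.95$, the threshold is about $0.13$ for $F_{ss}=0.2$ and about $0.38$ for $F_{ss}=0.05$.

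### 4.3 Sharpness and the Role of Recruitment

One family of fisheries provides all the examples. Given integers $1\le u<A$, let $\mathcal E(A,u)$ be the fishery in which:

- natural mortality is zero;
- the last $u+1$ ages have $p_a=1$ and the others have $p_a=0$;
- only age $A$ has value or spawns, with $v_A=1$ and $s_A=s>0$.

Here $\omega_A=0$, $P_A=u$ and $Q_A=(1-\beta^u)/r$. The yield curve and equation (5) become

$$Y(F)=\frac{h(F)S(F)}{s},\qquad \theta nr=\frac{1-\beta^u}{1-\eta\beta^A}.\tag{9}$$

**Lemma 5** *In $\mathcal E(A,u)$, let $c=0$, let $U=\log$, and let $\Psi$ be constant or of Shepherd type. Start from the population of a stationary solution $F_{ss}$. Then the constant path $F_t=F_{ss}$ is optimal among all bounded paths.*

**Proof.** See Appendix. ∎

**Proposition 4** *Consider $\mathcal E(u+1,u)$ with constant recruitment.*

*a) If $c=0$, then for every $\delta>0$ there is a unique stationary solution. It satisfies $Y(F_{ss}-\delta)=Y(F_{ss})$, and $Y(F_{ss}-x)<Y(F_{ss})$ for $\delta<x\le F_{ss}$. With two cohorts,*

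$$F_{ss}-F_{max}=\delta/2+\log\cosh(\delta/2).$$

*So the constant $1/2$ in Proposition 2 is optimal.*

*b) For every $\gamma\in[0,1)$, these fisheries show that the factor $(1-\gamma)/(1+\gamma)$ cannot be increased, either in Proposition 1 or in Corollary 1.*

*c) For every $\beta$ and every positive integer $n$, one of these fisheries has a stationary solution with $n(F_{ss})=n$, equality in (8) and $Y'(F_{ss})=0$.*

**Proof.** See Appendix. ∎

The class of S-R relationships cannot be enlarged either.

**Proposition 5** *Let $\Psi$ be $C^2$ and compensatory, and suppose that (C) fails. Then there are a fishery $\mathcal E(u+1,u)$ with this $\Psi$ and $c=0$, a discount rate $\delta>0$ and a stationary solution $F_{ss}>\delta$ such that $Y(F_{ss}-\delta)<Y(F_{ss})$.*

*Hence the conclusion of Proposition 1 holds for all age structures and discount rates if and only if $\Psi$ satisfies (C).*

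**Proof.** See Appendix. ∎

In the Shepherd family, even the sign of the gap is lost as soon as $b>1$.

**Proposition 6** *Let $\Psi$ be a Shepherd relationship with $b>1$. Consider $\mathcal E(A,1)$ with $c=0$ and $\kappa=\alpha s\ge1+1/\beta$. There is a unique stationary solution, and*

$$F_{ss}=\log\frac{1+\beta+(b-1)\beta^A}{\beta+b\beta^A/\kappa},\qquad F_{msy}=\log\frac{1+b}{1+b/\kappa}.\tag{10}$$

*If $\beta>1/b$, then $F_{ss}<F_{msy}$ for all large $A$ and $\kappa$. There is no constant $C$, depending only on $\Psi$, such that $F_{ss}\ge F_{msy}-C\delta$ in all these fisheries.*

**Proof.** See Appendix. ∎

In these examples recruitment rises when spawners are removed. An undiscounted manager fishes hard partly to obtain the extra recruits, but their catch arrives much later and an impatient manager gives it little weight. Farzin (1984) and Hannesson (1987) show that higher discounting can favour conservation through the cost of capital. Here there are no costs. Proposition 3 of [S] excludes these examples by assuming that stationary recruitment falls with $F$.

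## 5 The Northern Stock of Hake

For yield maximization, [S] reports fishing rates of $0.156$, $0.173$ and $0.194$ at $\beta=1$, $0.95$ and $0.90$. Its selection pattern peaks at $2.43$, so we multiply these rates by $2.43$. Its Shepherd exponent is $b=1.7602$, and it has eleven cohorts. Table 1 compares the hake figures with formula (10) for the same exponent and number of cohorts.

**Table 1: The gap $F_{ss}-F_{msy}$ at the fully selected age**

| $\beta$ | $\delta/2$ | Hake, from [S] | $\mathcal E(11,1)$ with $b=1.7602$, $\kappa=10$ |
|---|---|---|---|
| 0.95 | 0.026 | 0.041 | −0.034 |
| 0.90 | 0.053 | 0.092 | −0.047 |

The hake gap exceeds $\delta/2$. This does not follow from Proposition 1, since the calibration has $b>1$. The last column shows that, with this exponent, the direction of the effect depends on the life history and the selection pattern.

## 6 Conclusions

Under Beverton–Holt-type recruitment and without costs, no age structure keeps the discounted steady state close to $F_{msy}$. Fishing mortality at the fully selected age can always be cut by the discount rate with no loss of sustainable yield. Linear costs with share $\gamma<1$ reduce the guaranteed cut, now measured in profit, by the factor $(1-\gamma)/(1+\gamma)$.

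Neither the constants nor the condition on recruitment can be improved. The bounds require only the equilibrium yield curve, the maximum of the selection pattern and the cost share. They concern deterministic interior steady states, and do not address pulse fishing or recruitment shocks.

## A Appendix

### Proof of Lemma 2

Drop the age index and put $Z=m+pF$. Define

$$\tau(z)=\frac1z-\frac1{e^z-1},\qquad J(z)=\frac{1-2\tau(z)}{z}=\sum_{k\ge1}\frac{4}{z^2+4\pi^2k^2}.$$

The series follows from $1-2\tau(z)=\coth(z/2)-2/z$ and the partial fraction expansion of $\coth$. We use three further facts about $\tau$:

- It is the mean of the density proportional to $e^{-zt}$ on $[0,1]$, so it decreases and lies in $(0,1/2)$.
- The product $z\tau(z)=1-z/(e^z-1)$ increases and is below one.
- Direct differentiation gives $\tau'=J-\tau+\tau^2$.

The logarithmic derivative of $(1-e^{-z})/z$ is $-\tau(z)$. Hence $\omega=\tau(F)-p\tau(Z)$. Since $p\tau(Z)\le p\tau(pF)\le\tau(F)$, we get $0\le\omega\le1/2$.

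Now regard $G$ as a function of $\sigma=e^{-F}$. Then

$$\sigma G_\sigma=\omega G,\qquad \sigma^2G_{\sigma\sigma}=-(\omega'+\omega-\omega^2)G .$$

Using the equation for $\tau'$ and $1-2\tau(z)=zJ(z)$,

$$\begin{aligned}\omega'+\omega-\omega^2&=J(F)-p^2J(Z)-p\tau(Z)\left[FJ(F)-pZJ(Z)\right]\\&=\bigl(1-pF\tau(Z)\bigr)\bigl(J(F)-p^2J(Z)\bigr)+p^2m\,\tau(Z)J(Z).\end{aligned}$$

We have $pF\tau(Z)\le Z\tau(Z)<1$. Also $p^2J(Z)\le J(F)$ term by term, because $p\le1$ and $pF\le Z$. So the expression is nonnegative, and $G$ is concave and nondecreasing in $\sigma$.

Finally, define $w$ by the equality in (2). The secant slope of $G$ between $\sigma$ and $\sigma e^x$ is $wG(F)/\sigma$. It is nonnegative, at most the derivative at $\sigma$, and at least the derivative at $\sigma e^x$. This gives $0\le w\le\omega(F)$ and the inequality in (2). ∎

### Proof of Lemma 3

Let $\pi_a=v_ay_aN^a/Y$ and $k_a=s_aN^a/S$ be the weights of $E_Y$ and $E_S$, and put $L=\beta\lambda_1R$. Multiplying (3) by $N^a$ and solving backwards gives

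$$\lambda_aN^a=\sum_{j\ge a}\beta^{j-a}\left(Y\pi_j+\eta Lk_j\right).$$

At $a=1$ this reads $L=YE_Y[\beta^a]+\eta LE_S[\beta^a]$. Since $\eta E_S[\beta^a]<1$, system (3) has a unique solution, with

$$L=\frac{Y\,E_Y[\beta^a]}{1-\eta E_S[\beta^a]}.$$

After exchanging the order of summation, the right side of (4) is $YE_Y[Q_a]+\eta LE_S[Q_a]$. The left side is $Y(n+E_Y[\omega_a])-c$, and $c=\gamma nY$. This proves (5).

For the last statement, differentiate $R=\Psi(R\rho)$ and use $\rho'/\rho=-E_S[P_a]$. This gives $R'/R=-\eta E_S[P_a]/(1-\eta)$. Therefore

$$\frac{Y'}{Y}=n-E_Y[P_a-\omega_a]-\frac{\eta}{1-\eta}E_S[P_a]=n-W(F,1).\tag{11}$$

∎

### Proof of Lemma 4

*Step 1: discounted selection.* Since $p_j\le1$, we have $(1-\beta)p_j\le1-\beta^{p_j}$ and $P_a-P_{j+1}\le a-j-1$. Hence

$$rQ_a=\sum_{j<a}\beta^{a-j-1}(1-\beta)p_j\le\sum_{j<a}\beta^{P_a-P_{j+1}}\left(1-\beta^{p_j}\right)=1-\beta^{P_a},\tag{12}$$

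because the last sum telescopes. Also $\beta^a\le\beta^{P_a}$.

*Step 2: a bound on $W$.* Put

$$X_a=\beta^{P_a}(1+r\omega_a),\qquad X=E_Y[X_a],\qquad g=E_S[\beta^{P_a}],\qquad H=\frac{1-\eta}{1-\eta g}.$$

Step 1 and $\omega_a\ge0$ give

$$r(Q_a-\omega_a)\le1-X_a,\qquad E_Y[\beta^a]\le X,\qquad rE_S[Q_a]\le1-g,\qquad E_S[\beta^a]\le g .$$

As $0\le\eta<1$, it follows that

$$rW\le1-X+X\,\frac{\eta(1-g)}{1-\eta g}=1-XH.\tag{13}$$

In particular, $rW<1$.

*Step 3: proof of (6).* Concavity of the logarithm gives $\delta\omega_a\le\log(1+r\omega_a)$. Thus

$$\delta E_Y[P_a-\omega_a]\ge-E_Y[\log X_a]\ge-\log X .$$

Moreover $\delta E_S[P_a]\ge1-g$, and

$$\frac{\eta(1-g)}{1-\eta}=\frac1H-1\ge-\log H .$$

By (11), $Y'/Y\le n+\delta^{-1}\log(XH)$. Now (13) gives (6).

*Step 4: proof of (7).* Put $\mu=x/\delta\in[0,1]$. We have the factorization

$$\frac{Y(F-x)}{Y(F)}=\frac{h(F-x)}{h(F)}\cdot E_Y\!\left[e^{xP_a}\frac{G_a(F)}{G_a(F-x)}\right]\cdot\frac{R(F-x)}{R(F)}.$$

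The first factor equals $1-n(e^x-1)$.

For the second factor, Lemma 2 and the concavity of $t\mapsto t^\mu$ give

$$\frac{G_a(F-x)}{G_a(F)}\le1-\omega_a+\omega_ae^{\mu\delta}\le(1+r\omega_a)^\mu .$$

So this factor is at least $E_Y[X_a^{-\mu}]$, which is at least $X^{-\mu}$ by Jensen's inequality.

For the third factor, Jensen's inequality gives $\rho(F-x)/\rho(F)=E_S[(\beta^{P_a})^{-\mu}]\ge g^{-\mu}$. We apply Lemma 1, and then use $t^\mu\le1-\mu+\mu t$ twice:

$$\frac{R(F-x)}{R(F)}\ge\frac{1-\eta g^\mu}{1-\eta}\ge1-\mu+\frac{\mu}{H}\ge H^{-\mu}.$$

By (13), the product of the last two factors is at least $(XH)^{-\mu}\ge(1-rW)^{-\mu}$. ∎

### Proof of Proposition 1

Write $F=F_{ss}$. Lemmas 1, 3 and 4 give $0<\theta nr=rW<1$.

Let $0\le x\le\ell$, and put $\mu=x/\delta$ and $\varepsilon=e^x-1$. Then $(1+\gamma)\mu\le\theta\le1$. Convexity of the exponential gives $x\le\varepsilon\le\mu r$. Hence $n\varepsilon\le\theta nr<1$, which means $x<F$. In particular, $F>\ell$.

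Since $c=\gamma nY(F)$, the claim $\Pi(F-x)\ge\Pi(F)$ is equivalent to $Y(F-x)/Y(F)\ge1-\gamma nx$. By (7), it suffices to show

$$(1-n\varepsilon)(1-\theta nr)^{-\mu}\ge1-\gamma nx .$$

The numbers $n\varepsilon$, $\theta nr$ and $\gamma nx$ all lie in $[0,1)$. Expanding the three logarithms in power series, we see that it is enough to prove

$$\varepsilon^j-(\gamma x)^j\le\mu(\theta r)^j\qquad\text{for all }j\ge1.\tag{14}$$

The exponential series gives $e^x-1-x\le\mu^2(r-\delta)$. Since $\mu\le\theta$,

$$\varepsilon-\gamma x=\theta x+(e^x-1-x)\le\mu\theta\delta+\mu\theta(r-\delta)=\mu\theta r .$$

Also $\varepsilon+\gamma x\le(1+\gamma)\mu r\le\theta r$. Therefore

$$\varepsilon^j-(\gamma x)^j\le(\varepsilon-\gamma x)(\varepsilon+\gamma x)^{j-1}\le\mu(\theta r)^j,$$

which is (14). ∎

### Proof of Proposition 2

Write $F=F_{ss}$. The weights of $E_Y$, and the quantities $n$ and $\omega_a$, are evaluated at $F$ unless an argument is shown. Equation (5) reads $n=E_Y[Q_a-\omega_a]$, so $E_Y[Q_a]>0$. Since $Q_a\le\beta P_a$, equation (11) gives $Y'(F)<0$.

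Now let $0<x\le\delta/2$ and $z=e^x$. We show that $Y'(F-x)<0$.

*Step 1: reduction to an inequality for each age.* Each $Q_a$ is nondecreasing in the discount factor, and $z^{-2}\ge\beta$. Applying (12) with discount factor $z^{-2}$ gives

$$(z^2-1)n\le E_Y\left[1-z^{-2P_a}-(z^2-1)\omega_a\right]<1 .$$

Define $\nu>0$ by $z^{-2\nu}=1-(z^2-1)n$. Then

$$E_Y\left[z^{-2\nu}-z^{-2P_a}-(z^2-1)\omega_a\right]\ge0.\tag{15}$$

From $e^F=1+1/n$, and because $\sinh(t)/t$ increases,

$$e^{F-x}=\frac{\sinh((\nu+1)x)}{\sinh(\nu x)}>1+\frac1\nu .$$

Thus $x<F$ and $n(F-x)<\nu$.

Take $w_a$ from Lemma 2, and put

$$\Gamma_a=1+w_a(z-1),\qquad q_a=\frac{w_az}{\Gamma_a},\qquad T_a=\frac{z^{P_a-\nu}}{\Gamma_a}\,(P_a-\nu-q_a).$$

Differentiating the yield age by age gives

$$-Y'(F-x)=Y(F)\,\frac{h(F-x)}{h(F)}\,E_Y\!\left[\frac{z^{P_a}}{\Gamma_a}\bigl(P_a-n(F-x)-\omega_a(F-x)\bigr)\right].$$

By (2), the average on the right is strictly greater than $z^\nu E_Y[T_a]$. It remains to show that $E_Y[T_a]\ge0$. Since $w_a\le z^{2\nu}\omega_a$, this follows from (15) once we prove

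$$2xT_a\ge1-z^{-2(P_a-\nu)}-(z^2-1)w_a.\tag{16}$$

*Step 2: proof of (16).* Drop the age index and put $\Lambda=z^q/\Gamma$. For fixed $w$, regard $\Gamma$, $q$ and $\Lambda$ as functions of $x$. Then $0\le q\le1$, $(\log\Gamma)'=q$ and $q'=q(1-q)$. Using $x(1-q)\le z^{1-q}-1$ and $\Gamma\ge1$, we obtain

$$\Lambda'=\Lambda\,xq(1-q)=\frac{wz}{\Gamma^2}\,z^q\,x(1-q)\le wz(z-z^q)\le wz(z-1).$$

As $\Lambda=1$ at $x=0$, integration gives

$$2\Lambda\le2+w(z-1)^2.\tag{17}$$

Next put $t=x(P-\nu-q)$. From $te^t\ge e^t-1$,

$$2xT=2\Lambda te^t\ge\frac{2z^{P-\nu}}{\Gamma}-2\Lambda.\tag{18}$$

The arithmetic-geometric mean inequality and the convexity of $\Gamma\mapsto\Gamma^{-2/3}$ give

$$\frac{2z^{P-\nu}}{\Gamma}+z^{-2(P-\nu)}\ge3\Gamma^{-2/3}\ge3-2w(z-1).\tag{19}$$

Since $2(z-1)+(z-1)^2=z^2-1$, inequalities (17)–(19) combine to give (16). ∎

### Proof of Lemma 5

Take a bounded path. Let $f_t=F_t-F_{ss}$, and let $x_t$ be the deviation of $\log N^A_t$ from its stationary value. Set both to zero for $t<0$.

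The population stays bounded, because $\Psi$ is bounded on bounded sets and $\Psi(S)/S\to0$. On bounded sets, $\Psi(S)/S$ is also bounded away from zero. Hence $|x_t|$ grows at most linearly, and the sums $\hat x=\sum\beta^tx_t$ and $\hat f=\sum\beta^tf_t$ converge.

For the relationships considered, $\log\Psi$ is concave in $\log S$. With $\eta$ evaluated at the stationary solution, this gives

$$x_t\le\eta x_{t-A}-\sum_{j<A}p_jf_{t-A+j}.$$

Summing with weights $\beta^t$ yields $(1-\eta\beta^A)\hat x\le-Q_A\hat f$. By (9), this says $\hat x+n\hat f\le0$.

Since $\log h$ is concave, $\log Y_t-\log Y(F_{ss})\le x_t+nf_t$. The discounted gain over the constant path is therefore at most $\hat x+n\hat f\le0$. ∎

### Proof of Proposition 4

Take $\Psi\equiv1$. Then $Y(F)=h(F)e^{-uF}$ is strictly log-concave, with

$$Y'=Y(n-u),\qquad Y''=Y\left[(n-u)^2-n(n+1)\right].$$

Equation (9) reads $\theta n=Q$, where $Q=(1-\beta^u)/r=\sum_{i=1}^u\beta^i$.

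*a)* For $c=0$, the equation $n=Q$ has a unique solution. At this solution,

$$\frac{Y(F_{ss}-\delta)}{Y(F_{ss})}=(1-nr)\beta^{-u}=1 .$$

Strict log-concavity gives the claim for $x>\delta$. For $u=1$ we have $e^{F_{ss}}=1+e^\delta$ and $e^{F_{max}}=2$, which gives the stated formula.

*b)* Fix $\gamma$ and $u$. For $\delta\ge0$, define $F_\delta$ by $n(F_\delta)=Q/\theta$, and put $c_\delta=\gamma\,n(F_\delta)Y(F_\delta)$. Then $F_\delta$ is a stationary solution for the marginal cost $c_\delta$, with cost share exactly $\gamma$. As $\delta\to0$,

$$\Pi'(F_\delta)=Y(F_\delta)(Q-u)=-Y(F_0)\frac{u(u+1)}2\,\delta+o(\delta),$$

$$\Pi''(F_\delta)\to Y''(F_0)=-Y(F_0)\,\frac{u\,[u(1+\gamma)+1]}{\theta}.$$

Hence, for fixed $k>0$,

$$\Pi(F_\delta-k\delta)-\Pi(F_\delta)=\tfrac12|Y''(F_0)|\,k\,(k_u-k)\,\delta^2+o(\delta^2),\qquad k_u=\frac{\theta(u+1)}{u(1+\gamma)+1}.$$

As $u\to\infty$, $k_u\to(1-\gamma)/(1+\gamma)$. For any larger $k$, the difference is therefore negative when $u$ is large and $\delta$ is small. This settles Proposition 1.

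For Corollary 1, hold the marginal cost at $c_0$. The stationarity equation is $\Pi'(F)+Y(F)(u-Q)=0$. Implicit differentiation gives $dF_{ss}/d\delta=k_u/2$ at $\delta=0$.

*c)* Take $u=n$ and $F=\log(1+1/u)$, so that $Y'(F)=0$. Choose $c>0$ such that $\theta=Q/u$. Then $F$ is a stationary solution and equality holds in (8). ∎

### Proof of Proposition 5

Choose $S_0$ with $\Phi''(1/S_0)>0$, and put $\eta=\eta(S_0)<1$. For $0<g<1$, let $S_g>S_0$ solve

$$\frac{S_g}{\Psi(S_g)}=\frac1g\cdot\frac{S_0}{\Psi(S_0)}.$$

Fix $g$ so close to one that $\Phi$ is strictly convex between $1/S_g$ and $1/S_0$. The tangent inequality in the proof of Lemma 1 is then strictly reversed, which gives $\Psi(S_g)/\Psi(S_0)<(1-\eta g)/(1-\eta)$. Equivalently,

$$\frac{g(1-\eta)}{1-\eta g}\cdot\frac{S_g}{S_0}<1.\tag{20}$$

In $\mathcal E(u+1,u)$, take $\beta=g^{1/u}$. Define $F$ by $nr=(1-g)/(1-\eta g\beta)$, and choose $s$ so that $se^{-uF}=S_0/\Psi(S_0)$. Then $S(F)=S_0$, and $F$ is a stationary solution by (9). Moreover,

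$$1-nr=\frac{g(1-\eta\beta)}{1-\eta g\beta}>0,$$

so $F>\delta$. Since $\rho(F-\delta)=\rho(F)/g$, we have $S(F-\delta)=S_g$. Therefore

$$\frac{Y(F-\delta)}{Y(F)}=\frac{g(1-\eta\beta)}{1-\eta g\beta}\cdot\frac{S_g}{S_0}.$$

As $u\to\infty$ we have $\beta\to1$, and this ratio tends to the left side of (20). It is thus below one for large $u$. ∎

### Proof of Proposition 6

The stationary stock satisfies $(S/K)^b=\kappa e^{-F}-1$. So $F$ is viable exactly when $e^F<\kappa$, and then $\eta=1-b+be^F/\kappa$.

Equation (9) becomes $\beta(e^F-1)=1-\eta\beta^A$. This is linear in $e^F$, and its only solution is the value $F_{ss}$ in (10). The hypothesis $\kappa\ge1+1/\beta$ ensures that $1<e^{F_{ss}}<\kappa$.

Setting $\beta=1$ gives the only critical point of $Y$. Since $Y$ vanishes at both ends of the viable interval, this point is $F_{msy}$.

As $A,\kappa\to\infty$,

$$F_{msy}-F_{ss}\to\log\frac{1+b}{1+1/\beta}.$$

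The limit is positive for $\beta>1/b$. As $\delta\to0$ it tends to $\log((1+b)/2)>0$, which rules out any bound of the form $C\delta$. ∎

## References

[S] Source manuscript on dynamic optimal harvesting in the stochastic cohort model of Virtual Population Analysis, with an application to the Northern Stock of hake. The title and authors do not appear in the copy consulted.

Baranov, F. I. (1918). On the question of the biological basis of fisheries (in Russian).

Belyakov, A. O. and V. M. Veliov (2014). Constant versus periodic fishing: age structured optimal control approach. *Mathematical Modelling of Natural Phenomena* 9(4).

Beverton, R. J. H. and S. J. Holt (1957). *On the Dynamics of Exploited Fish Populations.* London: HMSO.

Clark, C. W. (1973). The economics of overexploitation. *Science* 181, 630–634.

Clark, C. W. and G. R. Munro (1975). The economics of fishing and modern capital theory: a simplified approach. *Journal of Environmental Economics and Management* 2, 92–106.

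Da Rocha, J. M. and M. J. Gutiérrez (2009). $F_{msy}$ as the golden rule of fishery harvesting. Working paper.

Da Rocha, J. M., M. J. Gutiérrez and L. T. Antelo (2012). Pulse vs. optimal stationary fishing: the Northern Stock of hake. *Fisheries Research* 121–122, 51–62.

Da Rocha, J. M., M. J. Gutiérrez and S. Cerviño (2012). Reference points based on dynamic optimization: a versatile algorithm for mixed-fishery management with bioeconomic age-structured models. *ICES Journal of Marine Science* 69, 660–669.

Farzin, Y. H. (1984). The effect of the discount rate on depletion of exhaustible resources. *Journal of Political Economy* 92, 841–851.

Grafton, R. Q., T. Kompas and R. W. Hilborn (2007). Economics of overexploitation revisited. *Science* 318, 1601.

Hannesson, R. (1975). Fishery dynamics: a North Atlantic cod fishery. *Canadian Journal of Economics* 8, 151–173.

Hannesson, R. (1987). The effect of the discount rate on the optimal exploitation of renewable resources. *Marine Resource Economics* 3, 319–329.

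Horwood, J. W. and P. Whittle (1986). The optimal harvest from a multicohort stock. *IMA Journal of Mathematics Applied in Medicine and Biology* 3, 143–155.

Rindorf, A. et al. (2017). Fishing for MSY: using "pretty good yield" ranges without impairing recruitment. *ICES Journal of Marine Science* 74, 525–534.

Shepherd, J. G. (1982). A versatile new stock-recruitment relationship for fisheries, and the construction of sustainable yield curves. *Journal du Conseil* 40, 67–75.

Tahvonen, O. (2009). Economics of harvesting age-structured fish populations. *Journal of Environmental Economics and Management* 58, 281–299.
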